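# A Short Proof of Convergence for the Memory-Restricted Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memory-restricted learning algorithm of Ghattas and Perera entrusts each input to the advisor with the largest credit, and adds the resulting reward to that credit. Their main theorem states that, almost surely, the right advisor is eventually always chosen and the normalized credit matrix converges. This note derives the theorem from one inequality: a sum of exponentials of credit differences shrinks in mean by a fixed factor at each cycle. The proof needs no martingale limit theorem, no sampling at random times and no argument by contradiction. It also shows that the probability of choosing a wrong advisor decays exponentially. The central limit theorem and the comparison with unrestricted memory follow as corollaries.

## 1 Introduction: basic ideas on following the most credible advisor.

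The aim of this note is to give a short, self-contained proof of Theorem 3.1 of Ghattas and Perera [3], on which the other limit theorems of that paper rest.

For a fixed input, the situation is as follows. There are $k+1$ advisors, each holding a credit. At each cycle only the leader's credit moves. Its increment has positive mean for one advisor and negative mean for all the others. One has to show that the good advisor ends up leading forever. The difficulty is that the times at which a credit moves depend on the past of all the credits.

In [3], a martingale law of large numbers first relates the credits to the frequencies with which the advisors are chosen. An induction then shows that the good advisor keeps the lead once its frequency is large enough at a late time. Finally, an argument by contradiction based on Fatou's lemma is used to exclude a vanishing frequency. A later article by the same authors [4] also announces a treatment by martingale methods.

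The shortest earlier argument that I know comes from the bandit literature. Tamatsukuri and Takahashi [7, Proposition 1] study the same selection rule for Bernoulli rewards minus a threshold. They apply the law of large numbers to each arm along the random times at which it is played. They then show by contradiction that a good arm is played infinitely often, and by a second contradiction that no bad arm is. This can be adapted to [3], once one checks that the rewards collected at those random times obey the law of large numbers. It gives no rate. Their separate regret bound relies on approximations which, as they point out, are not rigorous. The rule also occurs in sequential search; see [2], [6].

The proof below does not count how often an advisor has been chosen. If $g$ is the good advisor and $c(h)$ is the credit of $h$, it follows the single quantity

$$W=\sum_{h\ne g}e^{\theta(c(h)-c(g))}$$

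for a small $\theta>0$. When $g$ leads, every term shrinks in mean. When another advisor leads, only one term shrinks, but it is the largest one. So $W$ contracts in mean at every cycle, while a wrong choice forces $W\ge1$.

**Remark 1.1:** The function $W$ is borrowed. It represents the odds against $g$ under exponential weights. Burnashev and Zigangirov [1] bounded the error of noisy binary search by contracting such odds and applying Markov's inequality, and Nowak [5] describes and extends their method. The choice of $\theta$ is the usual one in Chernoff bounds. What this note adds is the observation that the credit rule of [3] gives the contraction directly.

## 2 General description of the algorithm.

The setting is that of Sections 2 and 3 of [3].

- $(X,Y)$ has law $\rho$ on a finite set $S_X\times S_Y$. The law $\pi$ of $X$ charges every point, and $p(y|x)$ is the conditional law of $Y$.
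- The advisors are indexed by $H=\{1,\dots,k+1\}$, with $k\ge1$. For $h\le k$, advisor $h$ is an expert, that is, a fixed map $y_h:S_X\to S_Y$. Advisor $k+1$ is a model fitted within a class $\mathcal F$ of such maps, which is necessarily finite.
- $R(x,u,y,h)$ is the reward of advisor $h$ for answering $u$ at input $x$ when the label is $y$. Put $B=\max|R|$.

Cycle $j=0,1,\dots$ receives a training sample $(X^j_i,Y^j_i)_{i\le T}$ and a validation sample $(X^{v,j}_i,Y^{v,j}_i)_{i\le V}$. All these pairs are independent with law $\rho$. The fitted model is

$$\hat f_j=\arg\max_{f\in\mathcal F}\frac1T\sum_{i=1}^T R(X^j_i,f(X^j_i),Y^j_i,k+1).$$

Write $u_{j,h}=y_h$ for $h\le k$, and $u_{j,k+1}=\hat f_j$. If advisor $h$ were in charge of input $x$ during cycle $j$, it would earn

$$Z_j(x,h)=\frac1V\sum_{i=1}^V R(x,u_{j,h}(x),Y^{v,j}_i,h)\,1_{\{X^{v,j}_i=x\}}.$$

Starting from any fixed matrix $c_0$, the memory-restricted learning algorithm (MRLA) chooses advisors and updates credits by

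$$h_j(x)=\arg\max_{h\in H}c_j(x,h),\qquad c_{j+1}(x,h)=c_j(x,h)+Z_j(x,h)\,1_{\{h_j(x)=h\}}.\tag{1}$$

Ties in either maximization are settled by any fixed rule.

**Remark 2.1:** The matrix $Z_j$ is a fixed function of the samples of cycle $j$. Hence $Z_0,Z_1,\dots$ are independent and identically distributed (iid), and $Z_j$ is independent of $c_j$. The entries of $Z_j$ are bounded by $B$ and may depend on one another.

## 3 Theoretical results.

As in [3], assume that $f\mapsto E\{R(X,f(X),Y,k+1)\}$ has a unique maximizer $f^{**}$ in $\mathcal F$. For any map $f:S_X\to S_Y$, put

$$r(f,x,h)=\sum_{y\in S_Y}R(x,f(x),y,h)\,p(y|x),$$

and define

$$r_h(x)=r(y_h,x,h)\quad(h\le k),\qquad r_{k+1}(x)=r(f^{**},x,k+1),$$

$$\lambda_h(x)=E\{r(u_{0,h},x,h)\}\quad(h\in H).$$

Thus $\lambda_h=r_h$ for $h\le k$, and $\lambda_{k+1}$ is the function called $\gamma_{k+1}$ in [3]. Since the training and validation samples are independent,

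$$E\{Z_j(x,h)\}=\lambda_h(x)\pi(x).\tag{2}$$

The hypothesis of [3], in force from now on, is:

- **(H1)** Each $x$ has an advisor $h(x)$ such that $r_{h(x)}(x)>0$ and $r_h(x)<0$ for all $h\ne h(x)$.

To specify the training size, put

$$\eta=\min_x|r_{k+1}(x)|>0,\qquad a(T)=\sum_x\pi(x)\,E\big\{\big(r(\hat f_0,x,k+1)-r_{k+1}(x)\big)^2\big\}.$$

Let $T_0$ be the least positive integer such that every $T\ge T_0$ satisfies

$$a(T)<\eta^2\min_x\pi(x).\tag{3}$$

Section 4 compares this with the wording of [3].

**Lemma 3.1** *$T_0$ is finite. For every $T$ satisfying (3),*

$$\lambda_{h(x)}(x)>0>\lambda_h(x)\quad\text{for all }x\text{ and all }h\ne h(x).\tag{4}$$

**Proof:** Apply the strong law of large numbers to each of the finitely many $f\in\mathcal F$. Almost surely, the empirical maximizer along a growing iid sample equals $f^{**}$ from some point on. Hence $a(T)\le4B^2P(\hat f_0\ne f^{**})\to0$, and $T_0<\infty$.

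Under (3), Jensen's inequality gives

$$\pi(x)\big(\lambda_{k+1}(x)-r_{k+1}(x)\big)^2\le a(T)<\pi(x)\eta^2.$$

So $\lambda_{k+1}(x)$ has the sign of $r_{k+1}(x)$, and (4) follows from (H1). $\Diamond$

Parts ii) and iii) of the next statement are Theorem 3.1 of [3].

**Theorem 3.1** *Fix $T\ge T_0$ or, more generally, any $T$ for which (4) holds. Then, for every $x\in S_X$:*

*i) There are $C<\infty$ and $q\in(0,1)$ such that $P(h_n(x)\ne h(x))\le Cq^n$ for all $n$.*

*ii) Almost surely, $h_n(x)=h(x)$ for all large $n$.*

*iii) Almost surely, for every $h\in H$,*

$$\lim_n\frac{c_n(x,h)}n=\lambda_h(x)\pi(x)\,1_{\{h=h(x)\}}.$$

**Proof:** Write $g=h(x)$ and drop $x$ from the notation. By (2) and (4), the functions $\theta\mapsto E\{e^{-\theta Z_0(g)}\}$ and $\theta\mapsto E\{e^{\theta Z_0(h)}\}$, $h\ne g$, have negative derivative at $0$, where they equal $1$. So there are $\theta>0$ and $\delta\in(0,1)$ for which all of them are at most $1-\delta$. Put

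$$W_j=\sum_{h\ne g}e^{\theta(c_j(h)-c_j(g))}.$$

By (1), cycle $j$ acts on these $k$ terms in one of two ways.

- If $h_j=g$, every term is multiplied by $e^{-\theta Z_j(g)}$.
- If $h_j=h\ne g$, the term of index $h$ is multiplied by $e^{\theta Z_j(h)}$ and the others are unchanged. That term is a largest term of $W_j$, because $h$ maximizes $c_j$.

In both cases a part of the sum, determined by $c_j$ and at least $W_j/k$, is multiplied by a random factor. Since $Z_j$ is independent of $c_j$, the conditional mean of that factor given $c_j$ is at most $1-\delta$. Therefore

$$E\{W_{j+1}\}\le(1-\delta/k)\,E\{W_j\}.$$

If $h_n\ne g$, the term of index $h_n$ in $W_n$ is at least $1$. Hence

$$P(h_n\ne g)\le E\{W_n\}\le W_0\,(1-\delta/k)^n.$$

This is i), and ii) follows by the first Borel–Cantelli lemma.

By ii) and (1), almost surely the difference

$$c_n(h)-1_{\{h=g\}}\sum_{j<n}Z_j(h)\tag{5}$$

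is constant for all large $n$. Divide by $n$. The strong law for the iid sequence $(Z_j(h))_j$, together with (2), gives iii). $\Diamond$

The main theorem is now proved. The rest of this section records by-products.

**Remark 3.1:** The constants can be made explicit. Let $\ell=\min_h|\lambda_h(x)|\le B$ and $\theta=\ell/(2B^2)$. Since $E\{Z_0(x,h)^2\}\le B^2\pi(x)$, and $e^t\le1+t+t^2$ for $|t|\le1$, one may take $\delta=\pi(x)\ell^2/(4B^2)$. If $c_0=0$, then

$$P(h_n(x)\ne h(x))\le k\exp\Big(-\frac{n\,\pi(x)\,\ell^2}{4kB^2}\Big).$$

In particular, the number of cycles with a wrong advisor has finite mean.

**Corollary 3.1** *Assume (4), and put $Z^*_j(x,h)=Z_j(x,h)1_{\{h=h(x)\}}$. Then $\sqrt n\,(c_n/n-E\{Z_0^*\})$ converges in law to a centered Gaussian matrix with the same covariance as $Z^*_0$.*

**Proof:** Since (5) is eventually constant, $(c_n-\sum_{j<n}Z_j^*)/\sqrt n\to0$ almost surely. Apply the central limit theorem to the bounded iid matrices $Z_j^*$. $\Diamond$

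The algorithm with no memory restriction (NMR) replaces $\hat f_j$ by the empirical maximizer $\hat g_j$ over all training samples received so far. Denote its credits and choices by $\tilde c_j$ and $\tilde h_j$. Let $\tau_j$ be the expected reward of the MRLA at cycle $j$ on a fresh pair $(X,Y)$, divided by the same quantity for the NMR algorithm.

**Corollary 3.2**

*i) For any $T$, almost surely and for all $x,h$, we have $\tilde h_n(x)=h(x)$ for large $n$, and*

$$\lim_n\frac{\tilde c_n(x,h)}n=r_h(x)\pi(x)\,1_{\{h=h(x)\}}.$$

*ii) If (4) holds, then*

$$\lim_j\tau_j=\frac{E\{\lambda_{h(X)}(X)\}}{E\{r_{h(X)}(X)\}}.$$

**Proof:** Fix $m$. Consider the algorithm that follows NMR in the cycles $j<m$ and uses $f^{**}$ as its model afterwards. Conditionally on the first $m$ cycles, it is an MRLA with class $\{f^{**}\}$ and a fixed initial matrix. For this class $\lambda_h=r_h$ for all $h$, so Theorem 3.1 gives it the properties stated in i). It coincides with NMR on the event $\{\hat g_j=f^{**}\text{ for all }j\ge m\}$. By the first step of the proof of Lemma 3.1, the probability of this event tends to $1$ as $m\to\infty$. This proves i).

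For ii), $h_j$ is independent of $\hat f_j$, so the numerator of $\tau_j$ is

$$\sum_{x,h}\pi(x)\lambda_h(x)P(h_j(x)=h).$$

By Theorem 3.1 this tends to $E\{\lambda_{h(X)}(X)\}$. Almost surely, $\tilde h_j(\cdot)=h(\cdot)$ and $\hat g_j=f^{**}$ for large $j$. By bounded convergence, the denominator tends to $E\{r_{h(X)}(X)\}>0$. $\Diamond$

**Remark 3.2:** These corollaries correspond to Theorems 3.2–3.4 of [3], with two adjustments. The central limit theorem needs the factor $\sqrt n$ and the covariance given here; the covariance displayed in [3] vanishes when $V=1$. The limit of the NMR credits involves $r_h$ rather than $\lambda_h$, in agreement with the use made of it in [3].

## 4 An example on the training size.

In [3], $a(T)$ may be any upper bound for the mean square error above that tends to zero, and $T_0$ is written as the *first* integer satisfying (3). Inequality (3) is then used for every $T\ge T_0$.

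This is justified if the bound is chosen nonincreasing, which is always possible. The resulting threshold is then at least the $T_0$ of Section 3, so Theorem 3.1 covers it. More generally, Theorem 3.1 covers every $T$ at which any upper bound satisfies (3). The example below shows that some such reading is necessary: for the exact error, one cannot merely require $T$ to exceed the first solution of (3).

### 4.1 Construction

Take a single input $x$, labels $\{1,2\}$, and $P(Y=2)=1/5$. There is one expert, who always answers $2$, and $\mathcal F$ consists of the two constant maps. Either advisor gains $w(y)$ for a correct answer and loses $w(y)$ for a wrong one, where $y$ is the true label, $w(1)=1$ and $w(2)=\sqrt{10}$.

Answer $1$ has mean reward $\eta=(4-\sqrt{10})/5>0$, and answer $2$ has mean reward $-\eta$. So (H1) holds, and $h(x)$ is the model. If $s_T$ is the probability that the fitted model answers $2$, then

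$$a(T)=4\eta^2s_T,\qquad\lambda_{k+1}(x)=\eta(1-2s_T).$$

### 4.2 Results

Since $s_1=1/5$, inequality (3) already holds at $T=1$. At $T=4$, one label $2$ outweighs three labels $1$. Thus $s_4=1-(4/5)^4>1/2$ and $\lambda_{k+1}(x)<0$.

If conclusion iii) of Theorem 3.1 held at $T=4$, the model's normalized credit would have a negative limit and the expert's would tend to $0$. The expert would then eventually lead, contrary to ii). So the two conclusions cannot both hold at $T=4$, and $T_0$ must be read as a threshold from which (3) continues to hold.

## References

[1] M. V. Burnashev and K. Sh. Zigangirov, An interval estimation problem for controlled observations, *Problems of Information Transmission* 10 (1974).

[2] K. Cohen and Q. Zhao, Active hypothesis testing for anomaly detection, *IEEE Transactions on Information Theory* 61 (2015).

[3] B. Ghattas and G. Perera, *A Memory-Restricted Learning Algorithm*, manuscript, January 24, 2004.

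[4] B. Ghattas and G. Perera, From elementary martingale calculus to rigorous properties of mixtures of experts, *Boletín de la Asociación Matemática Venezolana* XIII, no. 2 (2006).

[5] R. D. Nowak, The geometry of generalized binary search, *IEEE Transactions on Information Theory* 57 (2011); arXiv:0910.4397.

[6] T. Y. Simchi, Y. Kochman and O. Sabag, *Yes, Follow the Leader! On Optimal Gaussian Scanning*, arXiv:2612.45534.

[7] A. Tamatsukuri and T. Takahashi, Guaranteed satisficing and finite regret: analysis of a cognitive satisficing value function, *BioSystems* 180 (2019); arXiv:1812.05795.
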